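# Online Isotonic Regression on Unknown Partial Orders: The Price of the Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online isotonic regression with squared loss and known horizon $T$, on a partial order that is revealed only as the instances arrive. Binary search makes this problem unlearnable in the worst case, so earlier work assumes a fixed design or a random order. We replace these assumptions by a statistic of the individual sequence, its *search depth* $k$.

On every partial order and for all labels, one deterministic exponential-time algorithm has regret at most $O(k\log^5T)$ times the minimax regret of a learner who knows all instances in advance. The linear dependence on $k$ is necessary, up to logarithms. Sorted orders have $k=1$, and random orders have $k=O(\log^2T)$ with high probability.

We give polynomial-time algorithms for two cases. The regret is $\tilde O(k^{2/3}T^{1/3})$ on linear orders, and $O(w^{2/3}T^{1/3})$ on partial orders of width $w$ that arrive sorted. Finally, for learners who see only comparisons, every infinite family of arrival patterns that is closed under deleting rounds has minimax regret either $T/4$ or $\tilde\Theta(T^{1/3})$. We identify which case occurs.

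## 1 Introduction

A real function on a partially ordered set is *isotonic* if it preserves the order. Such functions describe a response that grows with each of several factors, such as the doses of two drugs. In *online isotonic regression*, the learner receives one instance per round and predicts its label. Its *regret* is its total squared loss minus that of the best isotonic function in hindsight.

Kotłowski, Koolen and Malek [13] showed that an adversary who places the instances by binary search forces linear regret, already on the real line. They obtained the rate $\tilde\Theta(T^{1/3})$ on linear orders under *fixed design*, where the instances are known beforehand. In [14] they obtained the same rate when the data arrive as a *random permutation*, and asked for efficient algorithms on partial orders.

Many data streams satisfy neither assumption. They may be sorted, merged from several sources or partly corrupted. This raises the question we address: *for a given arrival order, how much does it cost not to know the design?*

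**Our contributions** We define the *search depth* $k$ of a sequence (Section 2.1). It counts how often the sequence moves toward a fixed point through unexplored territory.

Our main result, Theorem 3.1, is that not knowing the design costs at most a factor $O(k\log^5T)$, on each partial order separately. The algorithm knows only $T$, and its guarantee holds for every sequence of instances and labels. In particular, it is within a polylogarithmic factor of minimax in the random permutation model on every partial order, even if the labels are chosen adaptively. An example in $\mathbb R^3$ shows that the exponent of $k$ cannot be lowered.

That algorithm takes exponential time. Section 4 gives two polynomial-time algorithms:

- For linear orders in any arrival order, the regret is $O((k\log T)^{2/3}T^{1/3})$. This is optimal up to the logarithm.
- For any partial order of width $w$ that arrives sorted, the regret is $O(w^{2/3}T^{1/3})$. This is optimal in $w$ and $T$.

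Section 4.4 classifies all families of arrival patterns that are closed under deleting rounds. Long antichains and long binary searches are the only obstacles to learning.

**Related work** The closest results are those of [13, 14], which concern linear orders. Offline risk bounds for grids and directed graphs appear in [7, 11]. For general function classes, minimax regret is bounded through sequential covers [15], also under constraints on the adversary [16]. Recent work treats random order [3], i.i.d. instances with adversarial labels [20], and forecasts of future instances [17]. We know of no earlier bound for isotonic regression that compares unknown and known design sequence by sequence.

We use several existing ideas: experts indexed by a few rounds [2], chaining [10, 15] and defensive forecasting [6]. Other borrowed ideas are credited where they appear.

## 2 Problem Setup

The horizon $T\ge2$ is known, and $J=\lceil\log_2T\rceil$. In round $t$ the adversary presents an instance $x_t$ from a partially ordered set. As in [14], the instances are distinct. The learner sees how $x_t$ compares with the earlier instances, predicts $\widehat y_t\in[0,1]$, and observes $y_t\in[0,1]$. With $P=\{x_1,\dots,x_T\}$, the regret is

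$$R_T=\sum_{t=1}^T(\widehat y_t-y_t)^2-\min_{\text{isotonic }f:P\to[0,1]}\ \sum_{t=1}^T(f(x_t)-y_t)^2 .$$

The loss is convex, so we consider deterministic learners. Let $V(\boldsymbol x)$ be the minimax regret of a learner who is told $\boldsymbol x=(x_1,\dots,x_T)$ in advance. It is at most the fixed design minimax regret on $P$, where the adversary still chooses the order.

We write $[a,b]=\{x\in P:a\le x\le b\}$. A set is *convex* if it contains $[a,b]$ whenever it contains $a$ and $b$. An *up-set* is a set with isotonic indicator. The *width* of $P$ is the size of its largest antichain. Exponential weights combines $N$ learners at an additive cost of $2\ln N$ in regret [5, Section 3.3].

### 2.1 Search depth

**Definition 2.1.** A *descent* of length $h$ consists of rounds $t_1<\dots<t_h$ with $x_{t_1}>\dots>x_{t_h}$ such that, for each $j<h$,

$$[x_{t_h},x_{t_{j+1}}]\ \text{ contains none of }x_1,\dots,x_{t_j}.$$

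An *ascent* is a descent for the reversed partial order. Let $k^\downarrow$ and $k^\uparrow$ be the largest lengths of a descent and an ascent. The *search depth* is $k=\min\{k^\downarrow,k^\uparrow\}$.

The emptiness condition matters, since a random permutation of a chain has decreasing subsequences of length about $\sqrt T$. We call a sequence *sorted* if no instance lies below an earlier one.

**Proposition 2.2.** *On every partial order:*

1. *A sorted sequence has $k^\downarrow=1$.*
2. *A uniformly random ordering has $k^\downarrow\le4J^2+1$ with probability at least $1-1/T$.*
3. *If the rounds are partitioned into subsequences, then $k^\downarrow$ is at most the sum of their values of $k^\downarrow$.*

The proof is in Appendix A. By the third part, inserting $c$ arbitrary instances raises $k^\downarrow$ by at most $c$. Likewise, any merge of a few random or sorted streams has small depth.

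### 2.2 General lower bound

We measure the difficulty of $P$ by the number of values that an isotonic function can vary independently.

**Definition 2.3.** A *block system* with $L$ levels consists of an isotonic map $\phi:P\to\{0,\dots,L-1\}$ and disjoint nonempty sets $C_1,\dots,C_r$, called blocks. Each block lies in one level set of $\phi$, and elements of different blocks in the same level set are incomparable. Define

$$\Gamma(P)=\max_{\text{block systems}}\ \sum_{j}\min\Big\{1,\frac{\sqrt{|C_j|}}{L}\Big\}.$$

**Lemma 2.4.** *For every ordering $\boldsymbol x$ of $P$, we have $V(\boldsymbol x)\ge\Gamma(P)/64$. The same lower bound holds for the expected regret in the random permutation model on $P$.*

*Proof.* Take an optimal block system, and replace each $C_j$ by $\bigcup_{a,b\in C_j}[a,b]$. The result is a block system with convex blocks and no smaller value. Put

$$\mu(x)=\frac14+\frac{\phi(x)+1/2}{2L},\qquad\delta=\frac1{4L}.$$

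A point in a block gets the label $\mu(x)+\varepsilon_x/4$, where the $\varepsilon_x$ are independent uniform signs. Any other point gets the label $\mu(x)+\delta$ if it lies above a block element of its own level, and $\mu(x)-\delta$ otherwise.

A point outside the blocks with label $\mu(x)+\delta$ lies below no block element of its level, because the blocks are convex and mutually incomparable. So for any $\theta_j\in[-\delta,\delta]$, the function equal to $\mu+\theta_j$ on $C_j$ and to the labels elsewhere is isotonic.

Let $n_j=|C_j|$ and $S_j=\sum_{x\in C_j}\varepsilon_x$. On $C_j$, this function loses $n_j/16-\theta_jS_j/2+n_j\theta_j^2$, while the learner loses at least $n_j/16$ in expectation. Give $\theta_j$ the sign of $S_j$ and the magnitude $\frac18\min\{1/L,n_j^{-1/2}\}$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{n_j}/2$. Hence the block contributes expected regret at least

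$$\frac{|\theta_j|\sqrt{n_j}}4-n_j\theta_j^2\ \ge\ \frac{|\theta_j|\sqrt{n_j}}8=\frac1{64}\min\Big\{1,\frac{\sqrt{n_j}}L\Big\}.\tag{1}$$

The label distribution does not depend on the arrival order, so both claims follow. $\square$

**Examples** If $P$ has width $w$, then $w\le\Gamma(P)\le w^{2/3}T^{1/3}$. For the upper bound, there are at most $wL$ blocks, so a system has value at most $\min\{wL,\sqrt{wT/L}\}$. The upper bound is attained by $w$ mutually incomparable chains with $L^3$ elements each.

Next, suppose $X\subseteq P$ has one partition into $a$ chains and another into $b$ chains, and chains from different partitions share at most one point. If $C_j$ meets $a_j$ and $b_j$ of these chains, then $|C_j\cap X|\le a_jb_j$. Within a level, each chain meets at most one block. Cauchy–Schwarz therefore gives

$$\frac1L\sum_j\sqrt{|C_j\cap X|}\le\sqrt{ab}.\tag{2}$$

For $d\ge2$, splitting the grid $\{1,\dots,n\}^d$ into planes shows that its $\Gamma$ is at most $n^{d-1}$. Its width is at least $n^{d-1}/d$, so $\Gamma=\Theta(T^{1-1/d})$ for fixed $d$.

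## 3 Sketching for Arbitrary Partial Orders

**Theorem 3.1.** *There is a deterministic learner that knows only $T$ and, for every partial order, arrival order and label sequence, has*

$$R_T=O\big(k\,\Gamma(P)\log^5T\big)=O\big(k\,V(\boldsymbol x)\log^5T\big).$$

*The implied constants are absolute.*

Together with Proposition 2.2 and $k\le T$, this extends the guarantee of [14] to all partial orders, up to logarithms.

**Corollary 3.2.** *If $P$ arrives in uniformly random order, the same learner has $\mathbb E R_T=O(\Gamma(P)\log^7T)$, even when the labels depend on the entire order. By Lemma 2.4, this is minimax optimal for every $P$ up to a factor $O(\log^7T)$.*

The proof approximates the comparator from below, using its values at a few earlier instances. If this approximation fails on many rounds and $k^\downarrow$ is small, those rounds contain a large block system. Then the problem is hard even with known design.

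### 3.1 The algorithm

A *test* $G$ specifies in each round a continuous function $G_t:[0,1]\to\mathbb R$, known once $x_t$ is revealed. We use the following form of defensive forecasting [6], proved in Appendix B.

**Lemma 3.3.** *Given finitely many tests with positive weights $\pi(G)$ of sum at most one, there is a learner that guarantees, for every test,*

$$\sum_{t=1}^T\Big(G_t(\widehat y_t)(y_t-\widehat y_t)-\tfrac18G_t(\widehat y_t)^2\Big)\le\ln\frac1{\pi(G)}.$$

Let $n=2^J$. A *sketch* is a set $A\subseteq\{1,\dots,T\}\times\{0,\frac1n,\dots,\frac{n-1}n\}$. Its prediction is

$$g_A(t)=\max\{v:(s,v)\in A,\ s\le t,\ x_s\le x_t\},\qquad\max\emptyset=0.$$

This number is available in round $t$. The *sketching algorithm* applies Lemma 3.3 to the following tests, for all sketches $A,A'$ and all $0\le j\le J$:

$$G_t(p)=2\big(g_A(t)-p\big)\quad\text{with weight }\ \frac{n^{-2|A|}}6,\tag{3}$$

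$$G_t(p)=2^j\big(g_{A'}(t)-g_A(t)\big)\quad\text{with weight }\ \frac{n^{-2|A|-2|A'|}}{16(J+1)}.\tag{4}$$

Since $\sum_An^{-2|A|}\le e$, the weights sum to at most $e/6+e^2/16<1$.

### 3.2 From small depth to blocks

The arrival order enters only through the next lemma. Its proof compares elements by the size of the interval between them, an idea from Fox's bipartite version of Dilworth's theorem [9]. Its last step is an isolation argument in the style of [19].

**Lemma 3.4.** *Let $S\subseteq P$ be convex, let $X\subseteq S$, and let $m\ge1$. Suppose that for every $x_s\in S$, at most $m$ instances $x_t\in X$ satisfy $t\ge s$ and $x_t\ge x_s$. Then $X$ contains disjoint, mutually incomparable sets, each of size at most $4m$, whose total size is at least*

$$\frac{|X|}{16\,k^\downarrow(J+1)^2}.$$

*Proof.* We may assume that $X$ is nonempty. We thin it out in three steps.

*Small intervals.* For $u,v\in X$, write $u\gg v$ if more than $m$ elements $x\in X$ satisfy $v\le x<u$. Suppose $c_0\gg c_1\gg\dots\gg c_h$. We claim that $h\le k^\downarrow$.

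For $1\le j\le h$, let $s_j$ be the first round whose instance lies in $[c_h,c_j]$. By convexity, $x_{s_j}\in S$. More than $m$ elements $x\in X$ satisfy $c_j\le x<c_{j-1}$, and all of them are at least $x_{s_j}$. By hypothesis, one of them arrives at a round $t_j<s_j$.

For $j<h$ we have $x_{t_j}\ge c_j>x_{t_{j+1}}$. Moreover, $[x_{t_h},x_{t_{j+1}}]\subseteq[c_h,c_j]$, and the latter interval receives no instance up to round $t_j$. In particular $t_{j+1}>t_j$. Thus $t_1,\dots,t_h$ is a descent, which proves the claim.

Classify $u\in X$ by the largest $h$ for which there is such a sequence with $c_0=u$. There are at most $k^\downarrow+1\le2k^\downarrow$ classes, and no class contains a pair $u\gg v$. So the largest class $Q$ satisfies

$$|Q|\ge\frac{|X|}{2k^\downarrow},\qquad|Q\cap[v,u]|\le m+1\le2m\quad\text{for all }u,v\in Q.$$

*Few predecessors.* Let $d(x)=|\{v\in Q:v\le x\}|$. There is a power of two $a$ such that $Q'=\{x\in Q:a\le d(x)<2a\}$ has size at least $|Q|/(J+1)$. Fix $u\in Q'$, and count the pairs $v\le x\le u$ with $v\in Q$ and $x\in Q'$. This gives

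$$a\,|\{x\in Q':x\le u\}|\le\sum_{v\in Q,\ v\le u}|Q\cap[v,u]|\le2a\cdot2m.$$

Hence at most $4m$ elements $x\in Q'$ satisfy $x\le u$.

*Isolation.* Let $d'(x)=|\{u\in Q':u\ge x\}|$. There is a power of two $b$ such that $Q''=\{x\in Q':b\le d'(x)<2b\}$ has size at least $|Q'|/(J+1)$. Mark each element of $Q'$ independently with probability $1/(4b)$. For $x\in Q''$, the probability that exactly one marked element is at least $x$ equals

$$\frac{d'(x)}{4b}\Big(1-\frac1{4b}\Big)^{d'(x)-1}\ge\frac18 .$$

Fix a marking for which at least $|Q''|/8$ points of $Q''$ have this property. Group these points by their marked element. Each group has size at most $4m$. If $x\le x'$ are both grouped, the marked element of $x'$ is at least $x$, so they belong to the same group. Distinct groups are therefore incomparable. $\square$

### 3.3 Bounding the regret

We view functions on $P$ as vectors indexed by the rounds, with the Euclidean norm. Set $B=64\,k^\downarrow(J+1)^2\,\Gamma(P)$.

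**Lemma 3.5.** *Let $f$ be isotonic with values in $\{0,\frac1n,\dots,\frac{n-1}n\}$. There are sketches $A_0\subseteq\dots\subseteq A_{J+1}$ whose predictions $g_j=g_{A_j}$ satisfy $g_0\le\dots\le g_{J+1}=f$ and*

$$|A_j|\le4BJ\,(J+1+2^j),\qquad\|f-g_j\|^2\le4BJ\,2^{-j}.$$

*Proof.* Fix a resolution $i\in\{1,\dots,J\}$ and let $f_i=2^{-i}\lfloor2^if\rfloor$. Say that $x_s$ *covers* $x_t$ if

$$s\le t,\qquad x_s\le x_t,\qquad f_i(x_s)=f_i(x_t).$$

Every instance covers itself. Run greedy set cover: repeatedly pick an instance that covers the most uncovered instances, and call that number its *gain*. The gains do not increase.

Let $X_i(m)$ be the set left uncovered by the picks of gain greater than $m$. No instance covers more than $m$ members of $X_i(m)$. In particular, $X_i(m)$ is empty for $m<1$.

For $m\ge1$, apply Lemma 3.4 to each level set $S$ of $f_i$, with $X=S\cap X_i(m)$. The resulting sets form a block system with $2^i$ levels. A block $C$ of size at most $4m$ contributes at least $|C|/(4\max\{m,2^i\sqrt m\})$ to its value. Therefore

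$$|X_i(m)|\le B\max\{m,2^i\sqrt m\}.\tag{5}$$

Let $A_j$ consist of the pairs $(s,f_i(x_s))$, over all $i$, for which $x_s$ is picked at resolution $i$ with gain greater than $4^{i-j}$. These sketches are nested, and $g_j\le f$ because $f$ is isotonic.

*Size.* The picks with gain in $(4^{l-1},4^l]$ newly cover disjoint subsets of $X_i(4^l)$. By (5), there are at most $4B\max\{1,2^{i-l}\}$ of them. Sum over the integers $0\le l\le J$ with $l>i-j$, and then over $i$.

*Error.* Suppose $f(x_t)-g_j(t)>0$. Then this difference lies in $[2^{-i},2^{1-i})$ for some $1\le i\le J$. We must have $x_t\in X_i(4^{i-j})$, since otherwise $g_j(t)\ge f_i(x_t)>f(x_t)-2^{-i}$. By (5),

$$\|f-g_j\|^2\le\sum_{i=1}^J4^{1-i}\,|X_i(4^{i-j})|\le4BJ\,2^{-j}.$$

For $j=J+1$ all these sets are empty, so $g_{J+1}=f$. $\square$

*Proof of Theorem 3.1.* Round the best isotonic function down to the grid of Lemma 3.5, and call the result $f$. This raises its loss by at most $2T/n\le2$. With $z=y-\widehat y$,

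$$R_T-2\le2\langle z,f-\widehat y\rangle-\|f-\widehat y\|^2.$$

Using $\|f-\widehat y\|^2\ge\frac12\|g_0-\widehat y\|^2-\|f-g_0\|^2$, we obtain

$$R_T-2\le\Big(2\langle z,g_0-\widehat y\rangle-\tfrac12\|g_0-\widehat y\|^2\Big)+\|f-g_0\|^2+2\sum_{j=0}^J\langle z,g_{j+1}-g_j\rangle .$$

By test (3), the bracket is at most $\ln6+2|A_0|\ln n=O(BJ^3)$. The next term is at most $4BJ$. Since $0\le g_{j+1}-g_j\le f-g_j$, test (4) gives

$$\begin{aligned}\langle z,g_{j+1}-g_j\rangle&\le\frac{2^j}8\|f-g_j\|^2+2^{-j}\Big(\ln\big(16(J+1)\big)+4|A_{j+1}|\ln n\Big)\\&=O\big(BJ^2+2^{-j}BJ^3\big).\end{aligned}$$

Summing over $j$ yields $R_T=O(BJ^3)=O(k^\downarrow\Gamma(P)\log^5T)$.

Reverse the partial order, and reflect labels and predictions about $1/2$. This leaves $\Gamma(P)$ unchanged and gives a second learner whose bound has $k^\uparrow$ in place of $k^\downarrow$. Combining the two learners costs $2\ln2$. The comparison with $V(\boldsymbol x)$ is Lemma 2.4. $\square$

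**Remark 3.6.** Under fixed design, a sketch can name elements of $P$ directly. We may then drop $s\le t$ from the definitions of $g_A$ and of covering. No pair $u\gg v$ can then occur in Lemma 3.4, since $v$ would cover more than $m$ members of $X$. The same proof therefore bounds the fixed design regret by $O(\Gamma(P)\log^5T)$.

### 3.4 Lower bound

Binary search on a line separates known from unknown design only by a factor of about $k^{2/3}$. In three dimensions, the full factor $k$ appears.

**Proposition 3.7.** *Let $T=N^2$. Every learner has $R_T\ge T/4$ on some sequence in $\mathbb R^3$, ordered coordinatewise, with $k\le2N$ and $\Gamma(P)\le4N$.*

On this sequence $R_T\ge k\,\Gamma(P)/32$, while the fixed design regret is $\tilde O(\sqrt T)$. So $k$ cannot be replaced by $k^{1-\epsilon}\operatorname{polylog}T$ in either bound of Theorem 3.1.

*Proof.* List the pairs $(i,j)\in\{1,\dots,N\}^2$ in nondecreasing order of $i-j$, and present $x_t=(i_t,j_t,z_t)$ with $z_1=1/2$. Choose $y_t\in\{0,1\}$ with $|y_t-\widehat y_t|\ge1/2$, and set

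$$z_{t+1}=z_t+(1-2y_t)2^{-t-1}.$$

All later third coordinates lie above $z_t$ if $y_t=0$, and below it if $y_t=1$. The labels are therefore isotonic, and $R_T\ge T/4$. Every chain has fewer than $2N$ elements, so $k\le2N$.

Among the points labeled $0$, the third coordinate increases with time. Hence those whose pairs $(i,j)$ lie on a common line of direction $(1,0)$ or $(2,1)$ form a chain. There are $N$ lines of the first kind and at most $3N$ of the second. The same holds for the points labeled $1$, with directions $(0,1)$ and $(1,2)$. Applying (2) to both sets gives $\Gamma(P)\le2\sqrt3\,N$. $\square$

## 4 Efficient Algorithms

### 4.1 Reduction to up-sets

Both efficient algorithms learn each upper level set of the comparator separately. This rests on the classical representation of squared loss as a mixture of threshold losses [18].

In the *up-set game*, the learner sees $x_t$, plays $q_t\in[0,1]$ and then observes $r_t\in[-1,1]$. Put $\psi(q)=(q(1-q))^{2/3}$. For each $\eta\in\{1,\frac12,\dots,2^{-J}\}$, we want a strategy such that every up-set $U$ satisfies

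$$\sum_tr_t\big(\mathbf 1_U(x_t)-q_t\big)\le\frac D\eta+\beta\sum_t\big(\eta\,\psi(q_t)+\eta^2\big).\tag{6}$$

Here $\beta$ is an absolute constant. The number $D\ge1$ may depend on $\boldsymbol x$ and need not be known.

**Lemma 4.1.** *Given strategies satisfying (6), there is a learner that runs $T(J+1)$ copies of them and has $R_T=O(D^{2/3}T^{1/3})$.*

*Proof.* Fix $\eta$. For $c\in[0,1)$, let $q_t(c)$ be the play of a copy that receives $r_t=y_t-\lfloor Tc\rfloor/T$. There are $T$ distinct copies. Predict $\widehat y_t=\int_0^1q_t(c)\,dc$.

Let $e_t(c)=|q_t(c)-\mathbf 1[c<\widehat y_t]|$. The function inside the absolute value integrates to zero. So for any isotonic $f$,

$$\begin{aligned}\frac{(\widehat y_t-y_t)^2-(f(x_t)-y_t)^2}2&=\int_0^1(y_t-c)\big(\mathbf 1[c<f(x_t)]-\mathbf 1[c<\widehat y_t]\big)\,dc\\&=\int_0^1(y_t-c)\big(\mathbf 1[c<f(x_t)]-q_t(c)\big)\,dc-\int_0^1|c-\widehat y_t|\,e_t(c)\,dc.\end{aligned}$$

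Sum over $t$ and apply (6) with $U=\{f>c\}$. The rounding of $c$ costs at most $1$ in total. Since $\psi(q_t(c))\le e_t(c)^{2/3}$,

$$\frac{R_T}2\le1+\frac D\eta+\beta\eta^2T+\sum_t\int_0^1\Big(\beta\eta\,e_t(c)^{2/3}-|c-\widehat y_t|\,e_t(c)\Big)\,dc .$$

For $a,u>0$ and $0\le e\le1$, we have $ae^{2/3}-ue\le\min\{a,a^3/u^2\}$. So each integral is at most $4\beta^2\eta^2$, and $R_T=O(D/\eta+\eta^2T)$.

Combining the $J+1$ values of $\eta$ costs $2\ln(J+1)$. If $D\le T$, one of them is within a factor two of $(D/T)^{1/3}$. If $D>T$, the claim follows from $R_T\le T$. $\square$

### 4.2 Linear orders

Let $P$ be a chain. For $t\ge2$, the instance $x_t$ has one or two neighbors among the earlier instances. Let $\mathrm{pa}(t)$ be the round of the more recent one. This is the parent of $t$ in the binary search tree built by inserting the instances in order.

Round $t$ is a *turn* for an up-set $U$ if exactly one of $x_t$ and $x_{\mathrm{pa}(t)}$ lies in $U$. Let $\tau$ be the largest number of turns for any $U$. The *zigzag* $Z_h$ is the sequence $z_1,\dots,z_h$ ordered by $z_1<z_3<\dots<z_4<z_2$.

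**Lemma 4.2.** *We have $\tau\le2k+1$, and the sequence contains $Z_{\tau-1}$ as a subsequence.*

*Proof.* Fix $U$. Call $x_t$ an *upper record* if it is the smallest instance in $U$ so far. Call it a *lower record* if it is the largest instance outside $U$ so far. Every turn is a record, since it has a neighbor on the other side of the boundary of $U$.

The neighbors of a record are the latest upper and lower records before it, when these exist. Its parent is therefore the preceding record. So the turns are exactly the records at which the type changes, and their types alternate.

The upper records form a descent and the lower records form an ascent, which gives the first claim. Delete the first turn if it is an upper record. The remaining turns form a zigzag. $\square$

**Theorem 4.3.** *On linear orders, there is a deterministic learner that uses $O(T^2\log T)$ real operations per round and has, on every sequence,*

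$$R_T=O\big((\tau\log T)^{2/3}T^{1/3}\big)=O\big((k\log T)^{2/3}T^{1/3}\big).$$

*Conversely, if $T=hL^3$ for positive integers $h,L$, every learner has $R_T\ge h^{2/3}T^{1/3}/64$ on some linearly ordered sequence with $k\le h$.*

*Proof.* An up-set cuts at most $\tau$ edges of the search tree, so we face a tree labeling problem with small cut size, as in [4]. We use exponential weights.

Define random bits $u_1,u_2,\dots$ as follows. The bit $u_1$ is uniform, and $u_t$ is $u_{\mathrm{pa}(t)}$ flipped independently with probability $1/T$. Let

$$\Phi_t=\mathbb E\,e^{\eta\sum_{s\le t}r_su_s},\qquad q_t=\frac{\mathbb E\big[u_t\,e^{\eta\sum_{s<t}r_su_s}\big]}{\Phi_{t-1}}.$$

The play $q_t$ depends only on the tree of the first $t$ instances and on the past $r_s$. The sum-product algorithm computes it in $O(t)$ operations.

From $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$\ln(\Phi_t/\Phi_{t-1})\le\eta r_tq_t+\eta^2q_t(1-q_t).$$

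The bits equal $\mathbf 1_U$ with probability at least $T^{-\tau}/(2e)$. Hence (6) holds with $D=\tau\ln T+2$ and $\beta=1$, and Lemma 4.1 applies. The lower bound is proved in Appendix C. $\square$

### 4.3 Partial orders: the token algorithm

Let $W$ be the smallest number of increasing subsequences into which $\boldsymbol x$ can be partitioned. If $\boldsymbol x$ is sorted, $W$ equals the width $w$ by Dilworth's theorem.

One could partition the instances into chains online and learn each chain separately. However, a deterministic online partition can require $w(w+1)/2$ chains, even for sorted arrivals [8]. The following algorithm needs no partition.

**Theorem 4.4.** *There is a deterministic learner that knows only $T$, uses $O(T^2\log T)$ real operations per round, and has $R_T=O(W^{2/3}T^{1/3})$ on every sequence from every partial order.*

For sorted arrivals, the resulting rate $w^{2/3}T^{1/3}$ is optimal even with known design, by Lemma 2.4 and the first example in Section 2.2.

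The strategy for the up-set game resembles patience sorting [1], with deletions. Let $M=1/\eta$ and

$$\rho(u)=\frac{u^3}{u^3+(1-u)^3}.$$

The strategy stores divisible *tokens* on past instances. Each token has a mass and a height in $\{1,\dots,M\}$. Initially there are none. Round $t$ proceeds as follows.

1. Let $H_t$ be the largest height at which the tokens on instances below $x_t$ have total mass at least $1$. If there is no such height, let $H_t=0$.
2. Play $q_t=\rho(\eta H_t)$.
3. If $r_t>0$, put a token of mass $r_t$ and height $\min\{H_t+1,M\}$ on $x_t$.
4. If $r_t<0$ and $H_t\ge1$, remove total mass $|r_t|$ from tokens of height $H_t$ on instances below $x_t$.

*Proof of Theorem 4.4.* A round takes $O(T)$ operations, so by Lemma 4.1 it suffices to prove (6) with $D=2W$. Let $m_h$ be the final total mass at height $h$.

*The comparator.* Fix an up-set $U$. In round $t$, the mass on $U$ changes by at least $r_t\mathbf 1_U(x_t)$. This is clear for a deposit. A removal takes at most $|r_t|$, and it takes mass from $U$ only if $x_t\in U$. Thus

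$$\sum_tr_t\mathbf 1_U(x_t)\le\sum_{h=1}^Mm_h.$$

*The learner.* We have $\rho(0)=0$, $\rho(1)=1$ and

$$\rho'(u)=3\big(u^3+(1-u)^3\big)^{-2/3}\,\psi(\rho(u))\le8\,\psi(\rho(u)).$$

Also $\rho''$ is bounded on $[0,1]$. So there is an absolute $\beta$ such that, for $0\le u\le1-\eta$,

$$\rho(u+\eta)-\rho(u)\le\beta\big(\eta\,\psi(\rho(u))+\eta^2\big).$$

Give a unit of mass at height $h$ the value $\rho(\eta h)$. If $r_t\le0$, the total value changes by exactly $r_tq_t$. If $r_t>0$, it changes by at most $r_tq_t+\beta(\eta\psi(q_t)+\eta^2)$. Combining this with the bound for the comparator,

$$\sum_tr_t\big(\mathbf 1_U(x_t)-q_t\big)\le\sum_{h<M}m_h+\beta\sum_t\big(\eta\,\psi(q_t)+\eta^2\big).$$

*The remaining tokens.* Fix $h<M$ and an increasing subsequence. Let $t$ be its last round with a deposit at height $h$, if there is one. Then $H_t=h-1$. So the earlier members of the subsequence, which all lie below $x_t$, held mass less than $1$ at height $h$ at that time.

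Tokens never grow, so the subsequence ends with mass less than $2$ at this height. Hence $m_h\le2W$, and $\sum_{h<M}m_h\le2W/\eta$. $\square$

### 4.4 Which arrival patterns are learnable?

The *pattern* of a finite sequence records which pairs of rounds satisfy $x_s\le x_t$. A family of patterns is *hereditary* if it is closed under deleting rounds. On linear orders, these families are the permutation classes. Let $R_T(\mathcal F)$ be the minimax regret of a learner who knows that the pattern belongs to $\mathcal F$ and, as before, sees only comparisons.

**Theorem 4.5.** *Let $\mathcal F$ be an infinite hereditary family. If $\mathcal F$ contains all antichains or all zigzags, then $R_T(\mathcal F)=T/4$. Otherwise,*

$$c_{\mathcal F}\,T^{1/3}\le R_T(\mathcal F)\le C_{\mathcal F}\,T^{1/3}\log^{2/3}T$$

*for positive constants that depend only on $\mathcal F$.*

*Proof.* Predicting $1/2$ always gives $R_T\le T/4$. For the matching lower bound, choose $y_t\in\{0,1\}$ with $|y_t-\widehat y_t|\ge1/2$. On an antichain, these labels are isotonic.

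If $\mathcal F$ contains all zigzags, place every later instance above $x_t$ when $y_t=0$, and below it when $y_t=1$. The labels are again isotonic. The pattern belongs to $\mathcal F$, because it is that of the rounds $2t-1+y_t$ of $Z_{2T}$.

In the remaining case, there are $w$ and $h$ such that every pattern in $\mathcal F$ has width at most $w$ and avoids $Z_h$. Kierstead [12] gave an online algorithm that partitions any partial order of width at most $w$ into at most $(5^w-1)/4$ chains. On each chain, Lemma 4.2 gives $\tau\le h$. Run the learner of Theorem 4.3 on each chain. Its analysis also covers sequences shorter than $T$. Summing over the chains proves the upper bound.

Finally, $\mathcal F$ contains a pattern of length $T$, and that pattern contains a chain with at least $T/w$ elements. If $T\ge w$, let $L=\lfloor(T/w)^{1/3}\rfloor$, and cut consecutive blocks $C_0,\dots,C_{L-1}$ of size $L^2$ from this chain. Let $\phi(x)$ be the largest $j$ such that some element of $C_j$ is at most $x$, or $0$ if there is none. This block system has value $L$. If $T<w$, use $\Gamma(P)\ge1$. Lemma 2.4 completes the proof. $\square$

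## 5 Conclusion

On every partial order, advance knowledge of the design improves the worst-case regret by at most the search depth of the arrival order, times logarithmic factors. Some orders attain this bound up to logarithms. The random permutation model is learnable because random orders have small depth, a property they share with sorted orders and with merges of a few streams of either kind. For linear orders, and for sorted arrivals on partial orders of given width, we attain the worst-case rates in polynomial time, up to a logarithmic factor in the first case.

**Open problem** The sketching algorithm is not efficient, and the token algorithm adapts only to $W$. The computational question of [14] is therefore settled here only in part. Can a polynomial-time learner guarantee regret $\tilde O(k\,\Gamma(P))$ on every sequence?

## A Proof of Proposition 2.2

A sorted sequence has no decreasing pair, which proves the first part.

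For the second part, split the rounds after the first into the windows $(2^i,\min\{2^{i+1},T\}]$, for $0\le i<J$. Call an interval $[a,b]$ of $P$ *bad* for a window if it receives no instance before the window and at least $4J$ instances during it.

Condition on the set of instances that arrive by the end of the window. The window holds at most half of their positions. So a given interval is bad with probability at most $2^{-4J}$. By a union bound, some interval is bad for some window with probability at most $T^2J2^{-4J}\le1/T$.

Suppose a descent $t_1,\dots,t_h$ has more than $4J$ rounds in one window, and let $t_j$ be the first of them. Then $[x_{t_h},x_{t_{j+1}}]$ is bad for that window. So if no interval is bad, $k^\downarrow\le4J^2+1$.

For the third part, take a descent and keep only its rounds in one of the subsequences. The intervals in Definition 2.1 can only shrink, and there are fewer earlier instances to avoid. The retained rounds therefore form a descent of that subsequence. $\square$

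## B Proof of Lemma 3.3

Define

$$\omega_t(G)=\pi(G)\exp\sum_{s\le t}\Big(G_s(\widehat y_s)(y_s-\widehat y_s)-\tfrac18G_s(\widehat y_s)^2\Big).$$

It suffices to keep $\sum_G\omega_t(G)$ from increasing. If the learner predicts $p$ and the label is $y$, the increase in round $t$ is

$$F(p,y)=\sum_G\omega_{t-1}(G)\Big(e^{G_t(p)(y-p)-G_t(p)^2/8}-1\Big).$$

By Hoeffding's lemma, $pF(p,1)+(1-p)F(p,0)\le0$ for every $p\in[0,1]$.

If $F(0,1)\le F(0,0)$, choose $p=0$. Failing that, if $F(1,0)\le F(1,1)$, choose $p=1$. Otherwise, continuity gives a $p$ with $F(p,0)=F(p,1)$. In each case, both $F(p,0)$ and $F(p,1)$ are nonpositive. Since $F$ is convex in $y$, we have $F(p,y)\le0$ for all $y\in[0,1]$. $\square$

## C Proof of the Lower Bound in Theorem 4.3

Take $L$ disjoint open intervals of the real line, numbered $0,\dots,L-1$ from left to right, and visit them in that order. In interval $i$, put

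$$\mu_i=\frac14+\frac{i+1/2}{2L}.$$

Maintain an open *active* subinterval, initially all of interval $i$, and repeat the following $h$ times.

1. Present a run of $L^2$ increasing points in the active subinterval. Give them the labels $\mu_i+\varepsilon_t/4$, where the $\varepsilon_t$ are independent uniform signs.
2. If the signs have a nonnegative sum, call the run *high* and shrink the active subinterval to its part below the run. Otherwise, call the run *low* and shrink it to its part above the run.

Within each interval, every high run lies above every low run. So the function equal to $\mu_i+\frac1{8L}$ on high runs and $\mu_i-\frac1{8L}$ on low runs is isotonic.

Each sign is independent of the learner's information when it predicts. The calculation (1) therefore applies with $n_j=L^2$, and each of the $hL$ runs contributes expected regret at least $1/64$. Some choice of signs thus gives

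$$R_T\ge\frac{hL}{64}=\frac{h^{2/3}T^{1/3}}{64}.$$

A decreasing subsequence stays within one interval and uses at most one point from each run. Hence $k\le k^\downarrow\le h$. $\square$
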